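# Preconditioning makes the geodesics of the generalized Stiefel manifold chaotic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian preconditioning equips the generalized Stiefel manifold $\{X\in\mathbb R^{d\times p}:X^TBX=I_p\}$ with the metric defined by a positive definite matrix $M$. The geodesics have a closed form when $M=B$. They are classical integrable systems when $p=1$ (Jacobi's ellipsoid) and when $p=d$ (the rigid body). In this paper we prove that for every $1<p<d$, every $B$ and almost every $M$, the geodesic flow has positive topological entropy. This includes preconditioners arbitrarily close to $B$. The possible exceptions lie on countably many curves in the $(d-1)$-dimensional space of normalized spectra. As a consequence, approximating the exponential map up to distance $T$ requires $\Omega(T)$ arithmetic operations, whereas $O(\log T)$ suffice for the standard metric. The proof rests on an inequality for the angular momentum that controls the separatrices for all parameter values.

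## 1 Introduction

In this paper we study the geodesics of the generalized Stiefel manifold
$$\mathrm{St}_B(p,d)=\{X\in\mathbb R^{d\times p}:X^TBX=I_p\}$$
with the metric $\langle\xi,\eta\rangle_M=\mathrm{Tr}(\xi^TM\eta)$, where $B$ and $M$ are symmetric positive definite (SPD). Shustin and Avron [1] developed this geometry so that optimization methods can replace solves with $B$ by solves with a preconditioner $M$. They obtained explicit projections, gradients and Hessians. For the exponential map they obtained the differential equation
$$M\ddot X=BXS,\qquad (X^TBM^{-1}BX)S+S(X^TBM^{-1}BX)=-2\dot X^TB\dot X.\tag{1.1}$$
They solved it for $M=B$ and noted that they knew of no analytical solution in general.

There are good reasons to expect one. Equation (1.1) is integrable for every $M$ at both extremes, $p=1$ and $p=d$. Bloch, Crouch and Sanyal [2] studied the intermediate cases and left their integrability open. Fedorov and Jovanović [3, Section 3] proposed proving it, on the Stiefel manifold and on its Grassmann quotient.

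We show that the intermediate cases are chaotic. For $1<p<d$, the geodesic flows on both manifolds have positive topological entropy unless the normalized spectrum of the pencil $(M,B)$ belongs to a set of dimension at most one (Theorem 3.1). We deduce that the cost of evaluating the exponential map, even approximately, grows at least linearly with the length of the geodesic (Theorem 4.1). In the appendix we show that the possible exceptions are still not analytically integrable, provided the pencil has at least three distinct eigenvalues.

The main difficulty is to treat all preconditioners, since perturbation theory only reaches those near a solvable case. We prove that the direction of the angular momentum crosses a fixed foliation of the sphere in one direction only. This forces two separatrices to meet for every value of the parameters, and their coincidence becomes an analytic condition on a connected parameter domain. A single orbit, computed in a singular limit, shows that the condition does not hold identically.

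### 1.1 Related Work

**Geodesics on the Stiefel manifold.** The closed form for the standard metric appears in Edelman, Arias and Smith [4]. Preconditioning through the metric was studied by Mishra and Sepulchre [5]. Wang and Lim [6] showed that the geodesic distance on the ordinary Stiefel manifold is not Liouvillian. Their result concerns the boundary value problem, while ours concerns the initial value problem.

**Integrable cases.** For $p=1$ see Moser [7], and for $p=d$ see Manakov [8]. Moser and Veselov [9] found a Lax representation for a discrete analogue on general Stiefel manifolds. Several other metrics on these manifolds are shown to be integrable in [3].

**Chaotic geodesic flows.** Paternain [10] and Knieper and Weiss [11] constructed convex surfaces with positive entropy by perturbing integrable metrics. Contreras [12] proved that positive entropy holds on a $C^2$ open and dense set of metrics. Such results do not apply within a prescribed finite-dimensional family. Our use of analyticity in a parameter follows Moser [13] and Xia [14] in celestial mechanics, and our use of entrance and exit sets is in the spirit of Conley [15]. The new ingredient that makes these tools apply to the whole family is Lemma 3.3.

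## 2 Preliminaries

### 2.1 Notation and Basic Definitions

Choose $W$ with $W^TBW=I_d$ and $W^TMW=A=\mathrm{diag}(a_1,\dots,a_d)$, where $0<a_1\le\dots\le a_d$. We call $(a_2/a_1,\dots,a_d/a_1)$ the *normalized spectrum*. The substitution $X=WQ$ gives the ordinary Stiefel manifold $\mathrm{St}(p,d)$ with the metric $\mathrm{Tr}(\dot Q^TA\dot Q)$. Its geodesics are the curves on it that satisfy
$$A\ddot Q=QS\quad\text{with }S\text{ symmetric}.\tag{2.1}$$
Scaling $A$ does not change them. The group $O(p)$ acts isometrically on the right, and a velocity is horizontal for this action when $Q^TA\dot Q$ is symmetric.

We denote the coordinate vectors by $e_i$. The symbols $\cdot$, $\times$ and $|\ |$ always have their Euclidean meaning. Analytic means real-analytic.

### 2.2 Topological Entropy

The topological entropy of a flow on a compact space is the exponential growth rate, in $T$, of the largest number of orbits that are pairwise $\eta$-separated at some time in $[0,T]$, in the limit $\eta\to0$. For a geodesic flow the space is the unit tangent bundle. Entropy does not increase on passing to a closed invariant subset or to a factor. It is unchanged on taking the quotient by a finite symmetry group [16].

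For an analytic family of flows, the local stable and unstable manifolds of a hyperbolic closed orbit are analytic and depend analytically on the parameter. We also use the following criterion, which is the theorem of Burns and Weiss [17] applied to a Poincaré map.

**Theorem 2.1 ([17]).** *Consider a smooth flow on a closed three-manifold, with a hyperbolic closed orbit. Suppose that, in a surface transverse to the flow, an arc of its unstable manifold passes from one side of an arc of its stable manifold to the other at an isolated intersection point. Then the flow has positive topological entropy.*

The arcs may be tangent at that point.

## 3 Chaotic Geodesics of Preconditioned Metrics

In this section we prove the main result.

**Theorem 3.1.** *For every $d\ge3$ there is a closed set $\mathcal E_d\subset\mathbb R^{d-1}$, contained in a countable union of analytic curves, with the following property. If $1<p<d$ and the normalized spectrum of $(M,B)$ is not in $\mathcal E_d$, then the geodesic flow of $\langle\cdot,\cdot\rangle_M$ on $\mathrm{St}_B(p,d)$ has positive topological entropy. So does the geodesic flow of the quotient metric on the Grassmann manifold $\mathrm{St}_B(p,d)/O(p)$.*

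*In particular, for every $B$ these conclusions hold on an open, dense set of SPD matrices $M$ of full Lebesgue measure.*

### 3.1 Reduction to a Sphere

First let $(p,d)=(2,3)$ and $Q=[q_1,q_2]$. Put $n=q_1\times q_2$ and $\rho=n^TAn$. Every velocity has the form
$$\dot q_1=\zeta q_2-(\dot n\cdot q_1)n,\qquad \dot q_2=-\zeta q_1-(\dot n\cdot q_2)n,$$
and its squared length is
$$\rho|\dot n|^2+(\mathrm{Tr}A-\rho)\zeta^2-2\zeta\det(n,\dot n,An).$$
Minimizing over $\zeta$ shows that $Q\mapsto n$ is a Riemannian submersion onto $S^2$ with the metric
$$\rho|\dot n|^2-\frac{\det(n,\dot n,An)^2}{\mathrm{Tr}A-\rho}.\tag{3.1}$$

For general $1<p<d$, place such a $3\times2$ block in any three rows. Fill the other $p-2$ columns with distinct coordinate vectors from the remaining $d-3$ rows. This preserves (2.1) and horizontality. The geodesic flow of (3.1) is therefore a factor of a subsystem of the Stiefel flow, and its quotient by $n\mapsto-n$ is a subsystem of the Grassmann flow. So it suffices to find one triple of eigenvalues for which (3.1) has positive entropy.

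Until Subsection 3.6 we assume $A=\mathrm{diag}(a_1,a_2,a_3)$ with $a_1<a_2<a_3$.

Write a unit covector of (3.1) at $n$ as $Ft$, where $F>0$, $|t|=1$ and $t\perp n$. Then $m=n\times t$ is the direction of the angular momentum. This identifies the unit cotangent bundle with the space $SO(3)$ of frames $(n,t,m)$. Write the matrix of $A$ in this frame as
$$\begin{pmatrix}\rho&b&c\\ b&\chi&f\\ c&f&\omega\end{pmatrix},\qquad\text{and put}\qquad k=\rho\chi-b^2,\quad D=k+\rho\omega,\quad \Delta=D-c^2.$$
The last three quantities are positive. Note that $k$ depends only on $m$, and that $\Delta=\rho\,\mathrm{Tr}A-|An|^2$ depends only on $n$. In the basis $(t,m)$, the metric (3.1) is $\rho I_2-(c,-b)^T(c,-b)/(\chi+\omega)$. Inverting it gives $F^2=\rho\Delta/D$, so
$$u:=\log F=\tfrac12\log\rho-\tfrac12\log(1+c^2/\Delta).\tag{3.2}$$

**Lemma 3.2.** *After a positive analytic change of time, the geodesic flow of (3.1) satisfies*
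$$\dot m=-\frac cD\,m\times(A+\lambda I)n,\qquad \lambda=\frac k\rho+\frac{c(c\chi-bf)}{\Delta}.\tag{3.3}$$
*Wherever $c=0$, it also satisfies $\dot n=t$ and $\dot t=-n$.*

*Proof.* Let $\theta_0=t\cdot dn$, $\theta_1=m\cdot dt$ and $\theta_2=m\cdot dn$. The dual vector fields $V_0,V_1,V_2$ rotate $n$ toward $t$, $t$ toward $m$, and $n$ toward $m$, respectively. Put $u_i=V_iu$. The Liouville form is $F\theta_0$, and $d\theta_0=\theta_1\wedge\theta_2$, so
$$d(F\theta_0)=F\,(\theta_1-u_2\theta_0)\wedge(\theta_2+u_1\theta_0).$$
The geodesic flow follows the kernel of this form, which is spanned by $V_0+u_2V_1-u_1V_2$. For this field $\dot m=u_1n-u_2t$. We have
$$V_1(\rho,c,\Delta)=(0,-b,0),\qquad V_2(\rho,c,\Delta)=\big(2c,\ \omega-\rho,\ 2(c\chi-bf)\big).$$
Hence (3.2) gives $u_1=bc/D$ and $u_2=(\rho+\lambda)c/D$. Since $m\times(A+\lambda I)n=(\rho+\lambda)t-bn$, both claims follow. ∎

### 3.2 One-Way Motion of the Angular Momentum

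For a unit vector $m\ne\pm e_1,\pm e_2,\pm e_3$, define
$$n_0=Am\times m,\qquad \lambda_0=\frac{k|n_0|^2}{n_0^TAn_0},\qquad N(m)=(A+\lambda_0I)n_0.$$
These quantities depend only on $m$, whereas $\dot m$ depends on the whole frame.

**Lemma 3.3.** *At every frame with $m\neq\pm e_1,\pm e_2,\pm e_3$,*
$$N(m)\cdot\dot m\ \ge\ \frac{kc^2}{D}.$$

*Proof.* We may assume $c\neq0$. Both sides are homogeneous of degree two in $A$, so we may also assume $k=1$. Let $A_m$ be the compression of $A$ to the plane $m^\perp$, oriented by $(n,t)$. Then $\det A_m=1$. Since $n_0=fn-ct$, we have $\det[n,n_0]=-c$, and (3.3) gives
$$N\cdot\dot m=\frac{c^2}{D}\,\mathcal R,\qquad \mathcal R=\frac{\det[(A_m+\lambda I)n,\ (A_m+\lambda_0I)n_0]}{\det[n,n_0]}.$$
We must show that $\mathcal R\ge1$.

Put $G=A_m^{-1}$ and $z=A_m^{-1/2}(cn+ft)$. Let $\nu$ and $\nu_0$ be the unit vectors in the directions of $A_m^{1/2}n$ and $A_m^{1/2}n_0$. Then $z\perp\nu_0$, so there are orthonormal coordinates in which
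$$\nu_0=(0,1),\quad z=(|z|,0),\quad \nu=(x,y),\quad G=\begin{pmatrix}\alpha&\beta\\ \beta&r\end{pmatrix},\quad \alpha r-\beta^2=1.$$
Write $g=\alpha x+\beta y$. In these coordinates
$$\lambda_0=r,\qquad \frac1\rho=\nu^TG\nu,\qquad c=\sqrt\rho\,|z|\,x,\qquad c\chi-bf=\sqrt\rho\,|z|\,g.$$
With $\mu=\rho|z|^2/\Delta$, it follows that
$$\lambda-r=x\,(g+\beta y-rx+\mu g).$$
Since $A$ is positive definite, its Schur complement $\omega-|z|^2$ is positive. Thus $\Delta=1+\rho\omega-c^2>\rho|z|^2y^2$, that is, $\mu y^2<1$.

Changing basis in the two determinants gives
$$x\mathcal R=\det[(I+\lambda G)\nu,\ (I+rG)\nu_0]=x\det(I+rG)+(\lambda-r)(g+rx).$$
Therefore
$$\mathcal R=1+\alpha r+2r^2+(g+rx)(g-rx+\beta y)+\mu g(g+rx).$$
The last two terms satisfy
$$(g+rx)(g-rx+\beta y)\ge-\Big(rx-\frac{\beta y}2\Big)^2\ge-r^2-\frac{\beta^2}4,$$
$$\mu g(g+rx)\ge\mu r(\alpha x^2+\beta xy)\ge-\frac{r\beta^2}{4\alpha}\,\mu y^2\ge-\frac{r^2}4.$$
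As $\beta^2<\alpha r$, we conclude that $\mathcal R\ge1$. ∎

The vector $n_0$ is tangent to the sphere at $m$, and $N\cdot n_0>0$. So $N\cdot dm=0$ defines a co-oriented foliation $\mathcal F$ of $S^2\setminus\{\pm e_1,\pm e_2,\pm e_3\}$.

The six circles of frames with $m=\pm e_i$ are closed orbits. On every other orbit the zeros of $c$ are isolated. Otherwise $c\equiv0$ by analyticity. Lemma 3.2 would then make $m$ constant with $Am\perp m^\perp$, so $m$ would be an eigenvector. Hence, along every other orbit, *$m$ strictly crosses each leaf of $\mathcal F$ that it meets, in the positive direction*.

Explicitly,
$$n_0=\big((a_2-a_3)m_2m_3,\ (a_3-a_1)m_3m_1,\ (a_1-a_2)m_1m_2\big).\tag{3.4}$$
When $m_i=0$, the vector $n_0$ is parallel to $e_i$, and $N$ is a positive multiple of it. The open sides of the coordinate octants are therefore leaves, and (3.4) gives the direction in which each is crossed.

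### 3.3 Passage Through a Lune

Denote by $\gamma_\pm$ the closed orbit with $m=\pm e_2$.

**Lemma 3.4.** *The orbit $\gamma_-$ is hyperbolic with positive multipliers. At each of its points, the unstable direction has $dm_1\,dm_3>0$ and the stable direction has $dm_1\,dm_3<0$. Moreover, if $m$ remains in one open octant along a forward or backward semi-orbit, then that semi-orbit converges to $\gamma_+$ or $\gamma_-$.*

*Proof.* Linearize (3.3) at $m=\pm e_i$, with variation $y\perp e_i$. We get
$$\dot y=-\frac{y^T(A-a_iI)n}{D}\ m\times\Big(A+\frac k\rho I\Big)n,\tag{3.5}$$
where $n$ runs uniformly around the unit circle of $e_i^\perp$. Let $(i,j,l)$ be a cyclic permutation of $(1,2,3)$. Each diagonal coefficient of (3.5) is $n_jn_l$ times a function of $\rho$, so it has mean zero. A positive periodic rescaling of $y_j$ and $y_l$ removes these coefficients and leaves
$$\dot y_j=\pm(a_l-a_i)\,\alpha_j\,y_l,\qquad \dot y_l=\mp(a_j-a_i)\,\alpha_l\,y_j.\tag{3.6}$$
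Here $\alpha_j,\alpha_l$ are periodic and positive except at isolated zeros.

For $m=-e_2$ both coefficients in (3.6) are nonnegative. The monodromy matrix, from any starting point, has positive entries and determinant one. The Perron–Frobenius theorem gives the claims about $\gamma_-$.

For $i=1,3$ the coefficients have opposite signs, and no nonzero solution stays in a closed quadrant for all time. Indeed, after changing signs and possibly exchanging coordinates, it would satisfy $\dot y=\alpha z$ and $\dot z=-\beta y$ with $y,z\ge0$, where $\alpha,\beta\geq 0$ are periodic with positive means. Then $y$ is nondecreasing and not identically zero, which forces $z\to-\infty$.

Now suppose $m$ stays in an open octant $O$ along a semi-orbit. By the Poincaré–Bendixson theorem, each leaf of $\mathcal F$ in $O$ is closed in $O$ and separates it. Since crossings go one way, $m$ meets each leaf at most once.

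Suppose a limit point of the semi-orbit lay over $O$ or over one of its open sides. The orbit of that point strictly crosses a leaf. By continuity, our semi-orbit would cross the same leaf infinitely often, which is impossible. So $m$ converges to a vertex of $O$.

If that vertex were $\pm e_1$ or $\pm e_3$, we could translate time, normalize the displacement from the vertex, and pass to a limit. This would give a nonzero solution of (3.5) staying in a closed quadrant for all time, which we have excluded. ∎

Consider the following sets of frames:
$$\mathcal L=\{m_1>0,\ m_3>0\},\qquad \Sigma=\mathcal L\cap\{m_2=0\},$$
$$\Sigma_1=\{m_1=0,\ m_2<0<m_3\},\qquad \Sigma_3=\{m_3=0,\ m_2<0<m_1\}.$$
The last three are open annuli. We call a maximal orbit segment in $\mathcal L$ a *passage*.

With $\sigma=\mathrm{diag}(1,-1,1)$, define
$$R(n,t,m)=(\sigma n,-\sigma t,\sigma m).$$
This is an isometry of (3.1) followed by reversal of the covector. It reverses orbits, preserves $\mathcal L$ and $\Sigma$, and exchanges $\gamma_-$ with $\gamma_+$.

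**Lemma 3.5.** *Every passage meets $\Sigma$ exactly once. It either starts on $\Sigma_1$, starts on $\Sigma_3$, or converges to $\gamma_-$ in backward time. Let $U_1$, $U_3$ and $\Gamma$ be the corresponding subsets of $\Sigma$. Then $U_1$ and $U_3$ are open and connected, and $\Gamma$ is a simple closed curve. Each of the three sets contains a loop that is not contractible in $\Sigma$.*

*Proof.* By (3.4), orbits enter the octant $O=\{m_1,m_3>0>m_2\}$ through $\Sigma_1$ and $\Sigma_3$, and leave it through $\Sigma$. The frames over the vertices form orbits, so they cannot be reached in finite time. By Lemma 3.4, no forward semi-orbit stays over $O$, and the backward semi-orbits that do are those on one branch of the unstable manifold of $\gamma_-$. Applying $R$ gives the corresponding facts for the other half of $\mathcal L$. This proves the first two assertions.

All crossings are strict, so entrance and exit points depend continuously on the orbit. Thus $U_1$ and $U_3$ are open, and are continuous images of $\Sigma_1$ and $\Sigma_3$. The unstable branch is a cylinder, and $\Gamma$ is the continuous injective image of a circle of orbits around it.

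Finally, the frames over $\overline O$ form a solid torus. The annuli $\Sigma_1,\Sigma_3$ and the unstable cylinder each contain a loop generating its fundamental group. The flow moves these loops into $\Sigma$ within the solid torus, so their images are not contractible. ∎

### 3.4 Splitting of the Separatrices

The curve $\Gamma$ lies on the unstable manifold of $\gamma_-$, and $R\Gamma$ lies on the stable manifold of $\gamma_+$. We call the triple $a=(a_1,a_2,a_3)$ *exceptional* if $R\Gamma=\Gamma$.

**Lemma 3.6.**

1. *If $a$ is not exceptional, the geodesic flow of (3.1) has positive entropy.*
2. *Near every point of the domain $0<a_1<a_2<a_3$, the exceptional triples form the common zero set of a family of analytic functions.*
3. *If some passage starts with $m_3=0$ and ends with $m_1=0$, then $a$ is not exceptional.*

*Proof.* By Lemma 3.5, $\Sigma$ is the space of passages. Small analytic discs transverse to the flow give it an analytic atlas, whose transition maps are Poincaré maps. In this atlas $\Gamma$ and $R\Gamma$ are compact, connected, embedded analytic curves. Hence they either coincide or have finitely many common points.

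Parametrize $\Sigma$ by $y=m_3$ and the angle $\psi$ defined by
$$t=\cos\psi\,e_2+\sin\psi\,(m\times e_2).$$
Then $R(\psi,y)=(-\psi,y)$. On $\psi=0$ we have $f=0$, and so $c\ne0$ because $m$ is not an eigenvector. By Lemma 3.3 the flow is transverse to $\Sigma$ there. Thus $(\psi,y)$ is a chart of our atlas near this line.

Since $\Gamma$ is analytic and not contractible, it meets the line $\psi=0$ in finitely many points, and $\psi$ changes sign at one of them. Near that point there are two cases.

* The curve $\Gamma$ is a graph $y=w(\psi)$. Then $R\Gamma$ is $y=w(-\psi)$. The triple is exceptional exactly when the odd function $w(\psi)-w(-\psi)$ vanishes identically. Otherwise this function changes sign, and the curves cross.
* The curve $\Gamma$ is a graph $\psi=w(y)$, where $w$ changes sign. Then $R\Gamma$ is $\psi=-w(y)$. The curves cross, and the triple is not exceptional.

So the curves cross whenever $a$ is not exceptional. The half-turn about $e_1$ acts freely on frames, commutes with the geodesic flow, and exchanges $\gamma_-$ with $\gamma_+$. Theorem 2.1, applied to the quotient flow, proves (1).

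For nearby triples the arc persists, and $w$ depends analytically on $a$. In the first case, the exceptional triples are those at which all odd Taylor coefficients of $w$ vanish. In the second case the sign change persists, and there are none. This proves (2).

If $R\Gamma=\Gamma$, then $R$ permutes the components $U_1,U_3$ of $\Sigma\setminus\Gamma$. Each contains a noncontractible loop, hence a point with $\psi=0$, which $R$ fixes. Thus $RU_1=U_1$. A passage as in (3) meets $\Sigma$ in $U_3\cap RU_1$, which would then be empty. ∎

### 3.5 A Triple That Is Not Exceptional

We now construct the passage required by Lemma 3.6(3). In the limit below, the motion becomes an impulse followed by a drift, as in Chirikov's standard map.

**Lemma 3.7.** *For all large $\delta$, the triple $(1-\varepsilon,\,1,\,1+\delta)$ with $\varepsilon=32/\log\delta$ is not exceptional.*

*Proof.* Use the Euler angle coordinates $(\vartheta,\varphi,x)$ given by
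$$m=\big(\sqrt{1-x^2}\sin\varphi,\ -\sqrt{1-x^2}\cos\varphi,\ x\big),$$
$$n=\big(\cos\varphi\cos\vartheta-x\sin\varphi\sin\vartheta,\ \ \sin\varphi\cos\vartheta+x\cos\varphi\sin\vartheta,\ \ \sqrt{1-x^2}\sin\vartheta\big).$$
The Liouville form is $F(d\vartheta+x\,d\varphi)$. Where $1+xu_x>0$, we may take $\vartheta$ as time. The Euler–Lagrange equations of $\int F(1+x\varphi')\,d\vartheta$ then give
$$\varphi'=-\frac{u_x}{1+xu_x},\qquad (xF)'=\frac{Fu_\varphi}{1+xu_x}.\tag{3.7}$$
For our triple,
$$\rho=1+\delta n_3^2-\varepsilon n_1^2,\qquad c=\delta n_3m_3-\varepsilon n_1m_1,$$
$$\Delta=2+\delta-\varepsilon+\delta(1-\varepsilon)n_3^2-\varepsilon(1+\delta)n_1^2.$$

Put $\rho_0=1+\delta\sin^2\vartheta$ and $J=\sqrt\delta\,xF$. Consider the region
$$0\le\vartheta\le\pi/2,\qquad |x|\le16/\sqrt{\delta\rho_0}.$$
Uniformly in this region, as $\delta\to\infty$,
$$\rho=\rho_0(1+o(1)),\qquad c=\delta x\sin\vartheta+o(1)=O(1),\qquad \Delta=\delta\,(1+\sin^2\vartheta+o(1)).$$
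In particular $F=\sqrt{\rho_0}\,(1+o(1))$. The derivatives satisfy
$$\rho_x=o(\rho),\qquad c_x=\delta(\sin\vartheta+o(1)),\qquad \Delta_x=O(\delta),$$
$$\rho_\varphi=\varepsilon(\sin2\varphi\cos^2\vartheta+o(1)),\qquad c_\varphi=O(\varepsilon),\qquad \Delta_\varphi=O(\varepsilon\delta).$$
Differentiating (3.2), we obtain
$$u_x=-\frac{\delta x\sin^2\vartheta}{1+\sin^2\vartheta}+o(1),\qquad u_\varphi=\frac{\rho_\varphi}{2\rho}+O(\varepsilon/\delta).$$
Also $\delta x\sin^2\vartheta=J\sin\vartheta+o(1)$, $xu_x=o(1)$ and $\sqrt\delta F=O(\delta)$. So (3.7) becomes
$$\varphi'=\frac{J\sin\vartheta}{1+\sin^2\vartheta}+o(1),\qquad J'=w_\delta(\vartheta)\big(\sin2\varphi\cos^2\vartheta+o(1)\big)+o(1),\tag{3.8}$$
where $w_\delta=\tfrac\varepsilon2(\delta^{-1}+\sin^2\vartheta)^{-1/2}$. For every fixed $\vartheta_1\in(0,\pi/2]$,
$$\int_0^{\vartheta_1}w_\delta\,d\vartheta=\frac\varepsilon2\Big(\frac12\log\delta+O(1)\Big)\longrightarrow8.$$
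Thus $w_\delta$ converges to a point mass of size $8$ at $\vartheta=0$.

Start at $\vartheta=0$, $x=0$, $\varphi=\pi/4$. By (3.8), $|J|\le8+o(1)$ as long as the orbit is in the region. It therefore stays there until $\vartheta=\pi/2$. Since $\varphi'$ is bounded, $J\to8$ uniformly on every interval $[\vartheta_1,\pi/2]$. Consequently, uniformly in $\vartheta$,
$$\varphi(\vartheta)\longrightarrow\frac\pi4+8\int_0^\vartheta\frac{\sin s}{1+\sin^2s}\,ds.$$
At $\vartheta=\pi/2$ this limit is at least $\pi/4+4>\pi$.

For large $\delta$, there is thus a first time at which $\varphi=\pi$. At that time $m_1=0$ and $m_3>0$, and before it $m_1>0$. The orbit segment since the last preceding zero of $m_3$ is a passage as in Lemma 3.6(3). ∎

### 3.6 Proof of Theorem 3.1

Let $Z$ be the set of pairs $1<x<y$ for which $(1,x,y)$ is exceptional. By Lemma 3.6(2), $Z$ is closed in this connected domain, and by the identity theorem so is its interior. Lemma 3.7 shows that the interior is empty.

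So $Z$ is locally contained in the zero set of a nonzero analytic function of two variables. It is therefore covered by countably many vertical lines and countably many analytic graphs $y=g_\nu(x)$. Let $E$ be the countable set of abscissas of these lines.

Define $\mathcal E_d$ as the set of normalized spectra in which every triple of distinct eigenvalues is exceptional. It is closed. Outside it, Lemma 3.6(1) and Subsection 3.1 give positive entropy on both manifolds.

Consider a spectrum in $\mathcal E_d$ with distinct values $1=x_1<x_2<\dots<x_r$. Only countably many spectra have all of $x_2,\dots,x_r$ in $E$. Otherwise, let $i\ge2$ be the first index with $x_i\notin E$. The earlier values range over a countable set. Each later value $x_j$ satisfies $(x_i,x_j)\in Z$, so it equals $g_\nu(x_i)$ for some $\nu$. There are finitely many patterns of multiplicities. Hence $\mathcal E_d$ is contained in countably many analytic curves.

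Since $d-1\ge2$, the set $\mathcal E_d$ has measure zero. For fixed $B$, the normalized spectrum depends continuously on $M$. It is a submersion on the full measure set of matrices $M$ for which the eigenvalues are simple. The last assertion of the theorem follows. ∎

## 4 Computational Costs

Positive entropy has consequences for both the logarithm and the exponential map. By Mañé's formula [18], the entropy is the exponential growth rate of the number of solutions of $\mathrm{Exp}_X(\xi)=Y$ with $\|\xi\|_M\le T$, averaged over $X$ and $Y$. Under the hypotheses of Theorem 3.1, this average therefore grows exponentially.

For the exponential map we prove a lower bound on the cost. A *program* is a computation tree over the reals, with arbitrary constants, the operations $+,-,\times,/,\sqrt{\ }$, and sign tests. Its *cost* is its depth. The program may depend on $B$, $M$ and $T$, so preprocessing is free.

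**Theorem 4.1.** *Under the hypotheses of Theorem 3.1 there are $\varepsilon_0,c_0>0$, depending on $B$, $M$ and $p$, such that the following holds for all large $T$. Every program that returns the entries of $\mathrm{Exp}_X(\xi)$ to within $\varepsilon_0$, for all $X$ and all tangent $\xi$ with $\|\xi\|_M\le T$, has cost at least $c_0T$. For $M=B$, cost $O(\log T)$ suffices for any fixed accuracy.*

*Proof.* We count sign patterns, as in [19]. By positivity of the entropy there are $h,\eta>0$ such that, for all large $T$, at least $e^{hT}$ unit tangent vectors $(X,\xi)$ have orbits that are pairwise $\eta$-separated on $[0,T-1]$.

Fix $s_0>0$ smaller than both $1$ and the injectivity radius. A geodesic of length $s_0$ is determined by its endpoints. By compactness, we can choose $\varepsilon_0$ so that two unit speed geodesics that are entrywise $3\varepsilon_0$-close at times $0$ and $s_0$ are not $\eta$-separated on $[0,s_0]$.

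Take a program of cost $L$. Append $O(1)$ tests that locate each output entry in an interval of length $\varepsilon_0$. Run it on the inputs $(X,js_0\xi)$ for $0\le j\le T/s_0$. By the choice of $\varepsilon_0$, our $e^{hT}$ vectors produce distinct sequences of leaves of the tree.

Along any path in the tree, each value is a quotient of polynomials in the inputs and in nested square roots. Give a square root half the degree of its radicand. Then degrees grow by a bounded factor at each operation. The sign of $a+b\sqrt r$ is determined by the signs of $a$, $b$ and $a^2-b^2r$, so the roots can be eliminated one at a time. Hence the sequence of leaves is determined by the signs of at most $TC^{L+1}$ polynomials of degree at most $C^{L+1}$ in the $2dp$ entries of $(X,\xi)$. Here $C$ is independent of $T$ and $L$.

In a fixed number $v$ of variables, $q$ polynomials of degree at most $r$ realize $O((qr)^v)$ sign patterns [20]. Thus
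$$e^{hT}=O\big((TC^{2L+2})^{2dp}\big),$$
which gives $L\ge c_0T$.

For $M=B$, the formula in [1, 4] is
$$\mathrm{Exp}_X(\xi)=[X,\xi]\,e^{K}\begin{bmatrix}I_p\\0\end{bmatrix}e^{-H},\qquad K=\begin{pmatrix}H&-\xi^TB\xi\\ I_p&H\end{pmatrix},\quad H=X^TB\xi.$$
Here $\|K\|=O(T^2)$ and $e^{H}$ is orthogonal. The two blocks of $[X,\xi]e^K$ are the final position and velocity multiplied by $e^H$, so this matrix has norm $O(T)$. For $2^j\gg\|K\|^2$ we have
$$(I+2^{-j}K)^{2^j}=e^K\big(I+O(2^{-j}\|K\|^2)\big),$$
and similarly for $-H$. So $j=O(\log T)$ squarings give any fixed accuracy. ∎

## 5 Conclusions

We showed that, between the integrable cases of the ellipsoid and the rigid body, almost every constant preconditioner has a chaotic geodesic flow. The exponential map then has no formula, exact or uniformly approximate, that can be evaluated at a cost sublinear in the distance.

The results are qualitative. We give no lower bound on the entropy in terms of $M$, and we do not show that the chaotic orbits have positive volume. Theorem 4.1 concerns long geodesics and does not limit the accuracy of short steps. We also do not know whether any triple of distinct eigenvalues is exceptional, and we expect that none is.

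## Appendix A. Further Details on the Exceptional Spectra

In this appendix we show that an exceptional triple, if one exists, is still not integrable. Let $\Omega$ be the symplectic form on the real tangent bundle. We call the geodesic flow *analytically integrable* if it has analytic first integrals $F_1,\dots,F_r$ on that bundle with
$$dF_1\wedge\dots\wedge dF_r\not\equiv0,\qquad \Omega\wedge dF_1\wedge\dots\wedge dF_r\equiv0.\tag{A.1}$$
This says that the regular common level sets are isotropic. It includes both Liouville and noncommutative integrability.

**Theorem A.1.** *If $1<p<d$ and $(M,B)$ has at least three distinct eigenvalues, the geodesic flow on $\mathrm{St}_B(p,d)$ is not analytically integrable.*

The proof uses monodromy, following Ziglin [21] and Morales-Ruiz and Ramis [22]. Their theorems assume that the integrals are single-valued along a complex orbit. Step 2 removes the need for that assumption.

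*Proof. Step 1: two monodromies.* Choose eigenvalues $a_1<a_2<a_3$. The orbit $\gamma_-$ lifts to the closed geodesic with block $[t,e_2]$, embedded as in Subsection 3.1. Parametrize it by the angle $\vartheta$ of $n$, so that $\dot\vartheta$ is a constant multiple of $\rho^{-1/2}$. Let $z_0$ be a tangent vector of this geodesic. Let $\Phi$ be the germ at $z_0$ of the flow over two periods. By Lemma 3.4, it induces a hyperbolic monodromy matrix $P$ of (3.5).

Along this orbit $k=a_1a_3$ and $D=a_2\rho+a_1a_3$. Choose a complex $\vartheta_*$ with $D=0$. This zero is simple, since $(\rho')^2=4(\rho-a_1)(a_3-\rho)\neq0$ there. At $\vartheta_*$ we have $k/\rho=-a_2$. So the residue of (3.5) is a nonzero multiple of $(m\times w)w^T$, where $w=(A-a_2I)n\ne0$. It is nonzero and nilpotent, and the local monodromy $U$ is therefore a nontrivial unipotent matrix.

Take a loop that runs to $\vartheta_*$, circles it and returns. We choose it to avoid the discrete set where the complexified metric or the reduction is singular. Since $\rho(\vartheta_*)\ne0$, the velocity returns to its initial value. Continuing the flow along the loop gives a holomorphic symplectic germ $\Psi$ that fixes $z_0$ and induces $U$. Put $\Phi'=\Psi\Phi\Psi^{-1}$.

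*Step 2: both $\Phi$ and $\Phi'$ preserve the integrals.* Let $\mathcal K$ consist of the germs at $z_0$ of complex-valued analytic first integrals that are polynomial in the velocity.

Each such germ continues along every real path. To see this, let $F$ be defined over a neighborhood of a point $q$, and let $\phi$ be the time-one map of the flow. The vectors $\phi(q,\xi)$, with $\xi$ shorter than the injectivity radius, form a section over a ball about $q$. The function $F\circ\phi^{-1}$ is an analytic integral near this section, and it agrees with $F$ near $(q,0)$. By the identity theorem it is polynomial in the velocity. So it extends $F$ over a ball whose radius is independent of $q$ and $F$.

The fundamental group of $\mathrm{St}(p,d)$ has order at most two. By the monodromy theorem, $\Phi$ fixes every element of $\mathcal K$.

A first integral also continues along a complex orbit, by transport with the flow. The vanishing of its high-order velocity derivatives persists under this continuation. Hence $\Psi$ maps $\mathcal K$ onto itself, and $\Phi'$ also fixes every element of $\mathcal K$.

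Suppose (A.1) holds. The homogeneous terms of the Taylor series of $F_i$ in the velocity are themselves integrals. Choose the speed of $z_0$ small enough that these series converge in a complex neighborhood of it. Then $\Phi$ and $\Phi'$ fix every $F_i$.

*Step 3: a contradiction.* On each space of finite jets of functions at $z_0$, let $V$ multiply the generalized $\mu$-eigenspace of $\Phi^*$ by $\log|\mu|$. Products and Poisson brackets multiply generalized eigenvalues, so $V$ is a derivation of both. It is therefore a formal symplectic vector field, and it annihilates each $F_i$. Define $V'$ from $\Phi'$ in the same way.

Contracting the second identity in (A.1) with $V$ and $V'$ gives
$$\Omega(V,V')\,dF_1\wedge\dots\wedge dF_r=0.$$
Thus $\Omega(V,V')=0$, and so $[V,V']=0$.

Pass to the linear parts, and then to the invariant subquotient described by (3.5). We find that $\log P$ commutes with $U(\log P)U^{-1}$. Hence $U$ permutes the two eigenlines of $P$, and $U^2$ is diagonalizable. This is impossible for a nontrivial unipotent matrix. ∎
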